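# An Optimal Berry–Esseen Bound for Multi-Kink Quantile Regression with Common Structure under Independent Sampling

Claude

*Autonomous unpublished manuscript*

## Abstract

Sun, Wan, Zhang and Zhong (2024) proved that the pooled estimator in a panel multi-kink quantile regression (MKQR) model with latent common structure is asymptotically normal when the numbers of kinks are given. We determine the rate of this convergence, with the numbers of kinks and the groups both estimated. We assume independent observations, bounded covariates, non-degenerate kinks, and bounded numbers of covariates, kinks and groups. Distinct group values must differ by a large multiple of $\sqrt{\log N/n}$, where $N$ is the total sample size and $n$ is the length of the shortest series. If the conditional error density is bounded, positive and Lipschitz at the target quantile, and the groups have comparable sizes, the normal approximation has error $O(N^{-1/2})$ uniformly over convex sets. For a Hölder density of order $s\le1$ the error is $O(N^{-s/2})$. Examples show that these orders cannot be improved for this estimator. For groups of arbitrary sizes, the sample size of the smallest group replaces $N$ in the upper bounds.

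**Keywords:** Berry–Esseen bound, Brouwer degree, common structure, multi-kink quantile regression, panel data.

## 1 Introduction

A limit theorem is useful for inference only to the extent that its limit approximates the sampling distribution. Sun et al. (2024) introduced a panel model in which each conditional quantile is continuous and piecewise linear in a threshold covariate, and in which intercepts, slopes, kink locations and other coefficients are shared within unknown groups. Their main result, Theorem 4.2, states that the estimators obtained by grouping and pooling are asymptotically normal at rate $N^{-1/2}$. It leaves two questions open.

The first concerns the numbers of kinks, which that theorem takes as given. Recovery of latent structure is well studied in related models (Ke et al., 2016; Gu and Volgushev, 2019; Yu et al., 2022), and more recently for short panels and sparse coefficients (Han et al., 2026; Zhu et al., 2026). Dzemski and Okui (2020) obtained a normal limit despite some misclassification, and Nishi and Okui (2026) studied inference on unit-specific coefficients. Standard concentration arguments will settle this first question.

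The second question, how accurate the normal law is, is harder. The usual proof of normality replaces the standardized estimator by a sum of scores. Already for a sample quantile the remainder has order $N^{-1/4}$ (Kiefer, 1967), so bounding it cannot give a better rate. The $N^{-1/2}$ bounds for M-estimators in Shao and Zhang (2022) need a smooth criterion. The bound of He et al. (2023) for smoothed quantile regression depends on a bandwidth and is slower.

Sharper results exist for linear models. Reiss (1974) obtained $N^{-1/2}$ for sample quantiles, and De Angelis et al. (1993) derived Edgeworth expansions for median regression. The closest work is Portnoy (2012), who approximated the density of linear regression quantiles to order $N^{-1/2}$ times a power of $\log N$, under smoothness conditions on the design. These results concern convex criteria, where a first-order condition identifies the minimizer. With unknown kinks the criterion is not convex. For kink estimators we know of limit theorems (Li et al., 2011; Hansen, 2017; Zhong et al., 2022; Kaddoura, 2026), but of no Berry–Esseen bound.

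This paper answers both questions for independent data, under Conditions (C1)–(C6) below. The result has three features.

1. For balanced groups and a Lipschitz error density, the bound is $CN^{-1/2}$. It has no logarithmic factor, and its order is attained.
2. It holds jointly for all group parameters, with the numbers of kinks and the partitions estimated. Unbalanced groups are also covered.
3. It permits heteroscedastic errors and discrete additional covariates, with no Cramér condition. In the special case of linear quantile regression, it gives a bound on convex sets without the logarithm or the design smoothness in Portnoy (2012). We do not approximate densities, as he does.

The proof represents the estimator by a signed count of the roots of a very lightly smoothed score. Counting roots to find the law of an estimator is the approach of Skovgaard (1990) and Almudevar et al. (2000) for smooth criteria, and signed counts are familiar from random field theory (Adler and Taylor, 2007). The determinant expansion we use parallels the exact density formula of Koenker and Bassett (1978). The new step is to show that the signed count locates the global minimizer of a non-smooth, non-convex criterion to within order $1/N$ on average.

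Section 2 gives the model, Section 3 the estimator and Section 4 the results. Conditions and proofs are in the Supplement that follows.

## 2 Modelling Strategy

For individual $i=1,\dots,m$ and time $j=1,\dots,n_i$, we observe $y_{ij}$ and $w_{ij}=(x_{ij},z_{ij})$, with $x_{ij}\in[0,1]$ and $z_{ij}\in\mathbb R^p$. Put $N=\sum_in_i$ and $n=\min_in_i\ge2$. For $\theta=(c,\alpha_1,\dots,\alpha_{K+1},t_1,\dots,t_K,\gamma)$, let
$$
Q(w;\theta)=q_\theta(x)+z^T\gamma,\qquad q_\theta(x)=c+\alpha_1x+\sum_{k=1}^K(\alpha_{k+1}-\alpha_k)(x-t_k)_+ .
$$
The MKQR model at level $\tau\in(0,1)$ is
$$
y_{ij}=Q(w_{ij};\theta_i)+e_{ij},\qquad P(e_{ij}\le0\mid w_{ij})=\tau, \tag{2.1}
$$
where $\theta_i$ has an unknown number $K_i\ge0$ of kinks.

The entries of $\theta_1,\dots,\theta_m$ fall into four families: intercepts, slopes, kink locations and coefficients of $z$. Within a family, equal entries form a group. Let $\vartheta_0\in\mathbb R^d$ list the group values, in increasing order within each family. The common structure of Sun et al. (2024) can then be written as
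$$
\theta_i=G_i\vartheta_0, \tag{2.2}
$$
where the unknown matrix $G_i$ has a single one in each row and zeros elsewhere.

The matrix
$$
S=\sum_in_iG_i^TG_i=\operatorname{diag}(S_1,\dots,S_d)
$$
records the sample size available for each group value. Its smallest diagonal entry satisfies $n\le S_{\min}\le N$. We call the groups *balanced* if $S_{\min}/N$ is bounded away from zero.

## 3 Estimation Procedure

Let $\rho_\tau(v)=v\{\tau-I(v<0)\}$. Fix upper bounds $K^*$ and $B^*$ and a tuning parameter $\delta>0$. Let $\Theta_K$ be the set of $\theta$ with $0\le t_1\le\dots\le t_K\le1$ and all other entries in $[-B^*,B^*]$. Ties between minimizers are broken by any fixed measurable rule.

**Stage 1. Preliminary estimation.** For each $i$, let $(\tilde K_i,\tilde\theta_i)$ minimize
$$
\sum_j\rho_\tau\{y_{ij}-Q(w_{ij};\theta)\}+n_i\delta^2K
$$
over $K\le K^*$ and $\theta\in\Theta_K$.

**Stage 2. Homogeneity pursuit.** Within each family, sort the preliminary estimates of all individuals. Cut the list wherever two neighbours differ by more than $\delta/2$. The resulting groups define matrices $\widehat G_i$.

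**Stage 3. Final estimation.** Let $\widehat\vartheta$ minimize
$$
\sum_{i,j}\rho_\tau\{y_{ij}-Q(w_{ij};\widehat G_i\vartheta)\} \tag{3.1}
$$
subject to $\widehat G_i\vartheta\in\Theta_{\tilde K_i}$ for every $i$. Set $\widehat\theta_i=\widehat G_i\widehat\vartheta$.

**Remark 1.** Stage 3 is the unsmoothed pooled estimator of Sun et al. (2024), taken over a compact set. Stages 1 and 2 replace their information criterion and binary segmentation by simpler rules whose failure probability is easy to bound. Theorem 4.2 also applies to their rules, once the corresponding failure probability is added.

## 4 Asymptotic Properties

Conditions (C1)–(C6) are stated in Section A of the Supplement. They require independence, bounded non-degenerate covariates, and bounded numbers of covariates, groups and well-separated kinks. The error density must be bounded above and below near zero, and Hölder at zero with exponent $s\in(0,1]$ and constant $\Lambda$. Finally, $\delta$ must be a small lower bound for the gaps between group values, with $n\delta^2\ge C_0\log N$. All constants $C$ are independent of the sample sizes, $\delta$, $\Lambda$ and $s$.

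Let $\mathcal E$ be the event that $\tilde K_i=K_i$ and $\widehat G_i=G_i$ for all $i$.

**Theorem 4.1.** *(Structure recovery). Under (C1)–(C6), $P(\mathcal E)\ge1-1/N$.*

Thus selecting the structure costs less than the approximation error we are about to bound. Let $V_{ij}=\nabla_\theta Q(w_{ij};\theta_i)$, which exists almost surely, and let $f_i(\cdot\mid w)$ be the conditional error density. Define
$$
H=\sum_in_iS^{-1/2}G_i^TE\{f_i(0\mid w_{ij})V_{ij}V_{ij}^T\}G_iS^{-1/2},
$$
$$
\Omega=\tau(1-\tau)\sum_in_iS^{-1/2}G_i^TE(V_{ij}V_{ij}^T)G_iS^{-1/2},\qquad\Sigma=H^{-1}\Omega H^{-1}.
$$
The eigenvalues of these matrices are bounded away from zero and infinity. Write $\Phi_\Sigma$ for the $N(0,\Sigma)$ law.

**Theorem 4.2.** *(Accuracy of the normal approximation). Under (C1)–(C6),*
$$
\sup_A\Big|P\big\{\mathcal E,\ S^{1/2}(\widehat\vartheta-\vartheta_0)\in A\big\}-\Phi_\Sigma(A)\Big|\le C\big(S_{\min}^{-1/2}+\Lambda S_{\min}^{-s/2}\big), \tag{4.1}
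$$
*where $A$ ranges over the convex Borel subsets of $\mathbb R^d$. If Stages 1 and 2 are replaced by any other selection rule, (4.1) holds with $P(\mathcal E^c)$ added to its right side.*

To compare with Sun et al. (2024), take balanced groups, $s=1$ and $\Lambda$ fixed. Let $\theta_{i,k}$ be any intercept, slope, kink location or other coefficient, and let $\ell$ be its group. Put $\sigma_{i,k}^2=N\Sigma_{\ell\ell}/S_\ell$, and define $\widehat\theta_{i,k}$ arbitrarily if $\tilde K_i\ne K_i$. Theorems 4.1 and 4.2 give
$$
\max_{i,k}\ \sup_{a\in\mathbb R}\Big|P\big\{N^{1/2}\sigma_{i,k}^{-1}(\widehat\theta_{i,k}-\theta_{i,k})\le a\big\}-\Phi(a)\Big|=O(N^{-1/2}).
$$

The next result shows that the exponent in (4.1) is exact.

**Theorem 4.3.** *(Optimality). Fix $\tau\in(0,1)$, $s\in(0,1]$ and $K\ge0$. There is a balanced model with $p=1$ and all $K_i=K$, satisfying (C1)–(C5) with fixed constants, in which*
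$$
P(\widehat\gamma_i\le\gamma_i)\ge\tfrac12+N^{-s/2}
$$
*whenever $N$ is sufficiently large and (C6) holds.*

Since this discrepancy occurs at zero, no other choice of variance removes it.

Theorem 4.2 standardizes by the population covariance, and we make no claim about its plug-in version. It nevertheless yields feasible intervals through the convex hull method of Kuchibhotla et al. (2024). Fix an integer $L\ge2$. Form $L$ disjoint subpanels with $\lfloor n_i/L\rfloor$ observations per individual, and apply Section 3 to each.

**Corollary 4.4.** *Suppose each subpanel satisfies (C1)–(C6) with $s=1$. For every $(i,k)$, the closed interval from the smallest to the largest of the $L$ estimates contains $\theta_{i,k}$ with probability at least*
$$
1-2^{1-L}-C_L(1+\Lambda)^2/S_{\min}.
$$

For balanced groups the undercoverage is therefore $O(1/N)$, and no density has to be estimated.

# Supplement

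## A Notations and Conditions

We write $\|\cdot\|$ for the Euclidean and operator norms, $B(u,r)$ for a closed ball, and $B_r=B(0,r)$. The $N(0,V)$ density is $\phi_V$. In the conditions, $C_*\ge1$ is a fixed constant.

**(C1)** The vectors $(w_{ij},e_{ij})$ are independent. For each $i$ they are identically distributed over $j$.

**(C2)** The density of $x_{ij}$ on $[0,1]$ lies in $[1/C_*,C_*]$. Also $\|z_{ij}\|\le C_*$, and $E\operatorname{Var}(z_{ij}^Tv\mid x_{ij})\ge\|v\|^2/C_*$ for all $v$.

**(C3)** Model (2.1) holds. On $[-1/C_*,1/C_*]$, the conditional distribution $F_i(\cdot\mid w)$ of $e_{ij}$ has a density $f_i(\cdot\mid w)$ with values in $[1/C_*,C_*]$.

**(C4)** On the same interval, $|f_i(e\mid w)-f_i(0\mid w)|\le\Lambda|e|^s$, where $s\in(0,1]$.

**(C5)** We have $K_i\le K^*$, and all true intercepts, slopes and coefficients of $z$ lie in $[-B^*+1,B^*-1]$. Consecutive slopes of an individual differ by at least $1/C_*$. So do consecutive points of $0,t_{i,1},\dots,t_{i,K_i},1$.

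**(C6)** Distinct values in one family differ by at least $\delta$, where $\delta\le\delta_0$ and $n\delta^2\ge C_0\log N$.

Here $\delta_0\le1$ is sufficiently small and $C_0$ is sufficiently large. These two numbers, and all generic positive constants $c,C$, depend only on $\tau,p,d,K^*,B^*$ and $C_*$. We have not seen the separate supplement containing the conditions of Sun et al. (2024), and we do not claim that theirs imply ours.

Besides the inequalities of Hoeffding, Bernstein and Rosenthal, we use three standard facts.

**(F1)** Let $X_v$ be a continuous process on a subset of a ball of radius $r$ in $\mathbb R^d$. If $\|X_v-X_{v'}\|_{L^a}\le b\|v-v'\|$ for some $a>d$, then $\big\|\sup_{v,v'}|X_v-X_{v'}|\big\|_{L^a}\le C_{a,d}\,br$. See van der Vaart and Wellner (1996, Corollary 2.2.5).

**(F2)** Let $\xi$ be a smooth vector field near $B_R$ with $u^T\xi(u)>R$ whenever $\|u\|=R$. For every bounded measurable $\varphi$ vanishing outside $B_1$,
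$$
\int_{B_R}\varphi(\xi(u))\det\nabla\xi(u)\,du=\int\varphi(y)\,dy.
$$
Indeed, for $\|y\|\le1$ the field $\xi-y$ points outward on the sphere, so it has Brouwer degree one. Sard's theorem and the area formula then give the identity.

**(F3)** For convex $A$, $T\ge1$ and $r>0$, the set $\{u\in B_T:\operatorname{dist}(u,\partial A)\le r\}$ has volume at most $C_d\,rT^{d-1}$.

## B Proofs

### B.1 Recovery of the structure

Put
$$
D_i(\theta)^2=E\{Q(w_{ij};\theta)-Q(w_{ij};\theta_i)\}^2,\qquad L_i(\theta)=\sum_j\big[\rho_\tau\{y_{ij}-Q(w_{ij};\theta)\}-\rho_\tau(e_{ij})\big].
$$
Call $\vartheta$ *admissible* if $G_i\vartheta\in\Theta_{K_i}$ for all $i$.

**Lemma 1.** *We have $D_i(\theta)\ge c$ on $\Theta_K$ for $K<K_i$, and $D_i(\theta)\ge c\|\theta-\theta_i\|$ on $\Theta_{K_i}$. The eigenvalues of $E(V_{ij}V_{ij}^T)$, $H$ and $\Omega$ lie in $[c,C]$.*

*Proof.* Let $\Delta$ be the $L^2[0,1]$ distance between $q_\theta$ and $q_{\theta_i}$. Conditioning on $x$ and using (C2) gives $D_i\ge c\|\gamma-\gamma_i\|$. The triangle inequality then gives $D_i\ge c\Delta$.

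Surround each true kink by an open interval of radius $1/(4C_*)$. On such an interval, $q_{\theta_i}$ is at $L^2$ distance at least $c$ from every affine function. Hence, if $\Delta\le c_0$ for a small constant $c_0$, each of these disjoint intervals contains a kink of $\theta$. This proves the first claim.

If $K=K_i$ and $\Delta\le c_0$, each interval contains exactly one kink of $\theta$. Both curves are affine on each of the $K+1$ remaining intervals, whose lengths are at least $1/(2C_*)$. Corresponding slopes and intercepts therefore differ by at most $C\Delta$. A kink is the intersection of two consecutive lines, and their slopes differ by at least $1/(2C_*)$ when $c_0$ is small. So the kink locations also differ by at most $C\Delta$. If $\Delta>c_0$, the second claim follows from the boundedness of $\Theta_K$.

Differentiating the second claim at $\theta_i$ bounds $E(V_{ij}V_{ij}^T)$ from below, and $V_{ij}$ is bounded. For $H$ and $\Omega$, use (C3) and $\sum_in_i\|G_iS^{-1/2}u\|^2=\|u\|^2$. ∎

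**Lemma 2.** *With probability at least $1-N^{-2d-2}$,*
$$
L_i(\theta)\ge cn_iD_i(\theta)^2-C\log N,\qquad\sum_iL_i(G_i\vartheta)\ge c\sum_in_iD_i(G_i\vartheta)^2-C\log N,
$$
*simultaneously for all $i$, all $\theta\in\bigcup_{K\le K^*}\Theta_K$ and all admissible $\vartheta$.*

*Proof.* Fix the parameter. Each summand has the form $X=\rho_\tau(e-b)-\rho_\tau(e)$, with $b=b(w)$ bounded. Then $|X|\le|b|$, and by (C3),
$$
E(X\mid w)=\int_0^b\{F_i(v\mid w)-\tau\}\,dv\ge cb^2.
$$
Thus $EX^2\le CEX$, and Bernstein's inequality gives $P(\sum X\le\frac12\sum EX-t)\le e^{-ct}$.

Each parameter set has a $1/N$-net with at most $N^C$ points. Take $t=C\log N$ and apply a union bound over these nets and over $i\le m\le N$. Both sides of each claimed inequality are $CN$-Lipschitz, so leaving the net costs only a constant. ∎

**Proof of Theorem 4.1.** Work on the event of Lemma 2. Comparing the Stage 1 minimizer with the truth gives
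$$
cD_i(\tilde\theta_i)^2+\delta^2(\tilde K_i-K_i)\le C\log N/n\le C\delta^2/C_0.
$$
For large $C_0$ this forces $\tilde K_i\le K_i$ and $cD_i(\tilde\theta_i)^2\le(K^*+1)\delta^2$. For small $\delta_0$, Lemma 1 now gives $\tilde K_i=K_i$. The display and Lemma 1 then yield $\|\tilde\theta_i-\theta_i\|\le\delta/5$.

Estimates from one group thus differ by at most $2\delta/5$, while estimates from different groups of a family differ by at least $3\delta/5$. So Stage 2 is correct. ∎

### B.2 The local criterion

Let $\vartheta^*$ be the Stage 3 estimator computed with the true structure, and put $\widehat u=S^{1/2}(\vartheta^*-\vartheta_0)$. On $\mathcal E$ we have $\widehat\vartheta=\vartheta^*$.

Index observations by $\nu=(i,j)$, and set
$$
\varepsilon=S_{\min}^{-1/2},\qquad h_\nu(u)=G_iS^{-1/2}u,\qquad\varepsilon_\nu=\|G_iS^{-1/2}\|.
$$
By the definition of $S$,
$$
\sum_\nu\|h_\nu(u)\|^2=\|u\|^2,\qquad\sum_\nu\varepsilon_\nu^2\le d,\qquad\varepsilon_\nu\le C\varepsilon. \tag{B.1}
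$$
Define
$$
b_\nu(u)=Q(w_\nu;\theta_i+h_\nu(u))-Q(w_\nu;\theta_i),\qquad M_\nu(u)=\rho_\tau(e_\nu-b_\nu(u))-\rho_\tau(e_\nu),
$$
and $M=\sum_\nu M_\nu$.

Let $R=C_1\sqrt{\log N}$. We choose $C_1$ large first. We then choose $C_0$ so that $\varepsilon R\le C_1C_0^{-1/2}$ is as small as the arguments below require. In particular, every $u\in B_{2R}$ corresponds to an admissible parameter. Since $M(\widehat u)\le0$, Lemmas 1 and 2 give
$$
P(\widehat u\notin B_R)\le N^{-2d-2}. \tag{B.2}
$$

**Lemma 3.** *The gradient $g=\nabla EM$ exists on $B_{2R}$, and $g(0)=0$. On this ball,*
$$
\|g(u)-g(u')\|\le C\|u-u'\|,\qquad(u-u')^T\{g(u)-g(u')\}\ge c\|u-u'\|^2,
$$
$$
\|g(u)-Hu\|\le C\big(\varepsilon\|u\|^2+\Lambda\varepsilon^s\|u\|^{1+s}\big). \tag{B.3}
$$

*Proof.* Fix $i$. Write $V_\theta=\nabla_\theta Q(w;\theta)$, $V=V_{\theta_i}$ and $b_\theta=Q(w;\theta)-Q(w;\theta_i)$. By dominated convergence, the expected loss difference of one observation has gradient
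$$
g_i(\theta)=E[\{F_i(b_\theta\mid w)-\tau\}V_\theta]
$$
near $\theta_i$. The only discontinuous entries of $V_\theta$ are $-(\alpha_{k+1}-\alpha_k)I(x>t_k)$. Hence (C2) gives $E\|V_\theta-V_{\theta'}\|\le C\|\theta-\theta'\|$.

Let $\theta$ and $\theta'$ lie within a small distance $r$ of $\theta_i$. Let $\bar f$ be the average of $f_i(\cdot\mid w)$ between $b_\theta$ and $b_{\theta'}$. Then
$$
\begin{aligned}
g_i(\theta')-g_i(\theta)&=E\{\bar f\,(b_{\theta'}-b_\theta)V_\theta\}+E[\{F_i(b_{\theta'}\mid w)-\tau\}(V_{\theta'}-V_\theta)]\\
&=E(\bar fVV^T)(\theta'-\theta)+O(r\|\theta'-\theta\|).
\end{aligned}
$$
In the second line we wrote $b_{\theta'}-b_\theta$ as the integral of its gradient along the segment.

Since $\bar f\in[1/C_*,C_*]$, Lemma 1 shows that $g_i$ is Lipschitz and strongly monotone for small $r$. Taking $\theta=\theta_i$ and using (C4) gives
$$
g_i(\theta_i+h)=E\{f_i(0\mid w)VV^T\}h+O(\|h\|^2+\Lambda\|h\|^{1+s}).
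$$
Finally, $g(u)=\sum_\nu S^{-1/2}G_i^Tg_i(\theta_i+h_\nu(u))$, and (B.1) gives all the claims. ∎

We now smooth the criterion, for the purposes of the proof only. Let $\zeta$ be a smooth probability density supported in $B_1$, and put $\zeta_\varepsilon(v)=\varepsilon^{-d}\zeta(v/\varepsilon)$. For $u\in B_R$, define
$$
\xi_\nu(u)=\nabla(M_\nu*\zeta_\varepsilon)(u),\qquad J_\nu(u)=\nabla\xi_\nu(u),\qquad\xi=\sum_\nu\xi_\nu,\qquad J=\sum_\nu J_\nu.
$$
The mean $\bar g=E\xi=g*\zeta_\varepsilon$ is smooth. By Lemma 3,
$$
\|\bar g-g\|\le C\varepsilon,\qquad cI\preceq\nabla\bar g\preceq CI,\qquad c\|u\|-C\varepsilon\le\|\bar g(u)\|\le C\|u\|+C\varepsilon. \tag{B.4}
$$
Let $\Omega_\nu=\operatorname{Cov}\{\nabla M_\nu(0)\}$, so that $\sum_\nu\Omega_\nu=\Omega$. Write $\sigma_1\ge\sigma_2$ for the two largest singular values of a matrix. Note that $d\ge2$.

**Lemma 4.** *Let $u\in B_R$.*

*(a) For $\varepsilon\le r\le4R$, the function $v\mapsto M_\nu(v)-\xi_\nu(u)^Tv$ has a Lipschitz constant $O_\nu(u,r)$ on $B(u,r)\cap B_{2R}$ with $EO_\nu(u,r)^a\le C_a\varepsilon_\nu^{a+1}r$ for every $a\ge1$.*

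*(b) $\|\xi_\nu(u)\|\le C\varepsilon_\nu$ and $\|\operatorname{Cov}\xi_\nu(u)-\Omega_\nu\|\le C\varepsilon_\nu^3(1+\|u\|)$.*

*(c) $\|J_\nu(u)\|\le C$, $E\|J_\nu(u)\|\le C\varepsilon_\nu^2$ and $E\{\sigma_1(J_\nu(u))\sigma_2(J_\nu(u))\}\le C\varepsilon_\nu^4$.*

*Proof.* The functions $b_\nu$, $M_\nu$ and the kink locations $t_k(u)$ of $\theta_i+h_\nu(u)$ are $C_2\varepsilon_\nu$-Lipschitz on $B_{2R}$, for some constant $C_2$. Consider the events
$$
E_1=\{|e_\nu-b_\nu(u)|\le C_2\varepsilon_\nu r\},\qquad E_2=\{\min_k|x_\nu-t_k(u)|\le C_2\varepsilon_\nu r\},
$$
with $E_2$ empty if $K_i=0$. By (C3) and (C2), $P(E_1\mid w_\nu)$ and $P(E_2)$ are at most $C\varepsilon_\nu r$. Consequently $P(E_1\cap E_2)\le C(\varepsilon_\nu r)^2$.

(a) Off $E_1\cup E_2$, the residual keeps its sign and no kink crosses $x_\nu$ as $v$ ranges over $B(u,r)\cap B_{2R}$. On that set $M_\nu$ is then a quadratic polynomial with Hessian of norm at most $C\varepsilon_\nu^2$. We may therefore take
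$$
O_\nu(u,r)=C\varepsilon_\nu I(E_1\cup E_2)+C\varepsilon_\nu^2r.
$$
This has the stated moments because $\varepsilon_\nu r\le1$.

(b) The same reasoning gives $\|\xi_\nu(u)-\nabla M_\nu(0)\|\le O_\nu(0,\|u\|+\varepsilon)$. Both vectors have norm at most $C\varepsilon_\nu$, so the covariance bound follows from (a) with $a=1$.

(c) Take $r=\varepsilon$. Subtracting a linear function does not change a Hessian, so $\|J_\nu\|\le CO_\nu(u,\varepsilon)/\varepsilon\le C\varepsilon_\nu/\varepsilon$. This gives the first two bounds.

For the third, we claim that off $E_1\cap E_2$, uniformly for $v\in B(u,\varepsilon)$,
$$
M_\nu(v)=(\text{affine function of }v)+(\text{function of one linear form in }v)+O(\varepsilon_\nu^2\varepsilon^2). \tag{B.5}
$$
There are two cases.

- Off $E_2$, the function $b_\nu$ is affine up to $O(\varepsilon_\nu^2\varepsilon^2)$. Since $\rho_\tau$ is Lipschitz, (B.5) follows.
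- On $E_2\setminus E_1$, the function $M_\nu$ is affine in $b_\nu$, and only one kink $t_k$ is near $x_\nu$. Its term is $\beta_k(v)(x_\nu-t_k(v))_+$, where $\beta_k=\alpha_{k+1}-\alpha_k$. Both $\beta_k(v)-\beta_k(u)$ and $x_\nu-t_k(v)$ are $O(\varepsilon_\nu\varepsilon)$. Replacing $\beta_k(v)$ by $\beta_k(u)$ and linearizing the other terms gives (B.5).

After convolution with $\zeta_\varepsilon$, the second term of (B.5) has a Hessian of rank at most one. The remainder has a Hessian of norm at most $C\varepsilon_\nu^2$ at $u$. Hence $\sigma_2(J_\nu)\le C\varepsilon_\nu^2$ off $E_1\cap E_2$, and
$$
E(\sigma_1\sigma_2)\le C\varepsilon_\nu^2E\|J_\nu\|+C(\varepsilon_\nu/\varepsilon)^2(\varepsilon_\nu\varepsilon)^2\le C\varepsilon_\nu^4.\qquad∎
$$

### B.3 Estimates near a root of the score

Let $\kappa$ be an even probability density on $\mathbb R^d$ whose Fourier transform $\widehat\kappa$ is smooth and supported in $B_{c_1}$, for a small constant $c_1$. One example is the normalized square of the Fourier transform of an even smooth bump function. Such a density decays faster than every power. Put $\kappa_\varepsilon(y)=\varepsilon^{-d}\kappa(y/\varepsilon)$.

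Fix $u\in B_R$, and let $X_\nu=\xi_\nu(u)-E\xi_\nu(u)$. The *halves* $I_1$ and $I_2$ consist of the observations with odd and even $j$. For an index set $I$, write $X_I=\sum_{\nu\in I}X_\nu$ and $V_I=\operatorname{Cov}X_I$. The next lemma is a classical Fourier calculation; compare Bhattacharya and Ranga Rao (1976).

**Lemma 5.** *Let $I$ be a half, or contain all but at most $d$ observations. Then $cI_d\preceq V_I\preceq CI_d$, and $p_I(y)=E\kappa_\varepsilon(X_I-y)$ satisfies*
$$
|p_I(y)-\phi_{V_I}(y)|\le C\varepsilon(1+\|y\|)^{-d-2}.
$$

*Proof.* Each half contains at least a third of every individual's observations. The bounds on $V_I$ therefore follow from Lemmas 1 and 4(b), since $\varepsilon R$ is small.

Let $\chi_\nu$ be the characteristic function of $X_\nu$. On $\|t\|\le c_1/\varepsilon$ we have $|\chi_\nu(t)-1|\le1/2$, and the derivatives of $\log\chi_\nu$ of order $l$ are $O(\varepsilon_\nu^l)$. Put
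$$
\Psi(t)=\sum_{\nu\in I}\log\chi_\nu(t)+\tfrac12t^TV_It.
$$
This function and its first two derivatives vanish at zero. By (B.1), its derivatives of each fixed order $l\ge3$ are $O(\varepsilon)$. Hence $|\Psi(t)|\le C\varepsilon\|t\|^3\le t^TV_It/4$ for small $c_1$. Also, all derivatives of order at most $d+2$ are $O\{\varepsilon(1+\|t\|)^3\}$.

The Fourier transform of $p_I-\phi_{V_I}$ is
$$
e^{-t^TV_It/2}\big[(e^{\Psi(t)}-1)\widehat\kappa(\varepsilon t)+\widehat\kappa(\varepsilon t)-1\big],
$$
where the first term in brackets is zero for $\|t\|>c_1/\varepsilon$. This function and its derivatives up to order $d+2$ are bounded by $C\varepsilon(1+\|t\|)^Ce^{-c\|t\|^2}$. Fourier inversion completes the proof. ∎

Define
$$
E_uY=E\{Y\kappa_\varepsilon(\xi(u))\},\qquad W(u)=(1+\|u\|)^{-d-2}.
$$
Let $\mathcal D(u,r)$ be the event that some $u'\in B_R$ has $\|u'-u\|\ge r$ and $M(u')\le M(u)$.

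**Lemma 6.** *Uniformly in $u\in B_R$ and $r>0$:*

*(a) if $Y\ge0$ depends on only one half, then $E_uY\le CW(u)(EY^2)^{1/2}$;*

*(b) $E_u\det J(u)=\phi_\Omega(\bar g(u))\det\nabla\bar g(u)+O\{\varepsilon W(u)\}$;*

*(c) if $\mathcal B$ is either $\{\|\xi(u)\|\ge r\}$ or $\mathcal D(u,r)$, then*
$$
E_u\{|\det J(u)|\,I(\mathcal B)\}\le CW(u)\min(1,\varepsilon^2/r^2).
$$

*Proof.* (a) Suppose $Y$ depends on $I_1$. Integrating out the other half and using Lemma 5 gives
$$
E_uY=E\{Yp_{I_2}(-\bar g-X_{I_1})\}\le C(1+\|\bar g\|)^{-d-2}E\{Y(1+\|X_{I_1}\|)^{d+2}\}.
$$
By Hoeffding's inequality and (B.1), every fixed moment of $X_{I_1}$ is bounded. Now apply the Cauchy–Schwarz inequality and (B.4).

(b) Put $T=\sum_\nu\|J_\nu\|$. Its summands are independent, nonnegative and bounded, and their means have a bounded sum. Hence every fixed moment of $T$ is bounded.

Expanding by columns gives
$$
\det J=\sum_{\nu_1,\dots,\nu_d}\Delta_{\nu_1\dots\nu_d},
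$$
where $\Delta_{\nu_1\dots\nu_d}$ is the determinant whose $l$th column is the $l$th column of $J_{\nu_l}$. The absolute values of these terms sum to at most $T^d$.

Fix a term. Let $I'$ be its set of indices and $I$ the complement. Then $\|X_{I'}\|\le C\varepsilon$, and Lemma 4(b) gives $\|V_I-\Omega\|\le C\varepsilon(1+\|u\|)$. By Lemma 5, (B.4) and the rapid decay of Gaussian densities and their derivatives,
$$
E\{\kappa_\varepsilon(\xi)\mid\text{observations in }I'\}=p_I(-\bar g-X_{I'})=\phi_\Omega(\bar g)+O(\varepsilon W).
$$
Summing over the terms yields
$$
E_u\det J=\phi_\Omega(\bar g)\,E\det J+O(\varepsilon W).
$$

It remains to compare $E\det J$ with $\det EJ=\det\nabla\bar g$. By independence, terms with distinct indices agree in the two expansions. Two columns of the same $J_\nu$ span an area of at most $\sigma_1(J_\nu)\sigma_2(J_\nu)$. So the terms with a repeated index contribute to $E\det J$ at most
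$$
C\sum_\nu E\{\sigma_1(J_\nu)\sigma_2(J_\nu)\}\ E\Big(C+\sum_{\nu'\ne\nu}\|J_{\nu'}\|\Big)^{d-2}\le C\sum_\nu\varepsilon_\nu^4\le C\varepsilon^2
$$
in absolute value. Their contribution to $\det EJ$ is at most $C\sum_\nu\|EJ_\nu\|^2\le C\varepsilon^2$. This proves (b).

(c) Splitting $T$ between the halves and applying (a) gives $E_uT^{2d}\le CW$. Since $|\det J|\le T^d$, the Cauchy–Schwarz inequality reduces the claim to
$$
E_uI(\mathcal B)\le CW\min(1,\varepsilon^4/r^4). \tag{B.6}
$$
As $E_u1\le CW$, we may assume $r\ge C_3\varepsilon$ for a large constant $C_3$.

The function $\|y\|^4\kappa(y)$ is a multiple of another density with the properties required of $\kappa$. Lemma 5 for that density gives $E_u\|\xi/\varepsilon\|^4\le CW$. This proves (B.6) for $\{\|\xi\|\ge r\}$.

For $\mathcal D(u,r)$, put
$$
\Gamma_l(v)=\sum_{\nu\in I_l}\{M_\nu(u+v)-M_\nu(u)-\xi_\nu(u)^Tv\},\qquad\tilde\Gamma_l=\Gamma_l-E\Gamma_l,\qquad l=1,2.
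$$
If $u+v\in B_R$ and $\|v\|\ge C_3\varepsilon$, then Lemma 3 and (B.4) give
$$
E\Gamma_1(v)+E\Gamma_2(v)\ge c\|v\|^2-C\varepsilon\|v\|\ge3c_2\|v\|^2
$$
for some constant $c_2>0$. Also $M(u+v)-M(u)=\xi^Tv+\Gamma_1(v)+\Gamma_2(v)$.

On $\mathcal D(u,r)$, therefore, either $\|\xi\|\ge c_2r$, or there are $l\in\{1,2\}$ and $r'\in\{r,2r,4r,\dots\}$ with $r'\le2R$ such that
$$
\sup\{|\tilde\Gamma_l(v)|:\|v\|\le2r',\ u+v\in B_R\}\ge c_2r'^2. \tag{B.7}
$$
The first alternative has already been handled.

Fix $a>\max(d,16)$. On the index set in (B.7), Rosenthal's inequality, Lemma 4(a) and (B.1) give
$$
\|\tilde\Gamma_l(v)-\tilde\Gamma_l(v')\|_{L^a}\le C\big\{(\varepsilon r')^{1/2}+(\varepsilon^{a-1}r')^{1/a}\big\}\|v-v'\|\le C(\varepsilon r')^{1/2}\|v-v'\|.
$$
Since $\tilde\Gamma_l(0)=0$, (F1) and Markov's inequality bound the probability of (B.7) by $C(\varepsilon/r')^8$. That event depends on only one half. By (a), its indicator has $E_u$-value at most $CW(\varepsilon/r')^4$. Summing over $l$ and $r'$ proves (B.6). ∎

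### B.4 The normal approximation

Let $Z\sim N(0,\Omega)$. By (B.4), $\bar g$ is injective on $B_R$. Put $U=\bar g^{-1}(Z)$ if $Z\in\bar g(B_R)$, and $U=0$ otherwise.

If $\|y\|\le cR$ with $c$ small, the field $\bar g-y$ points outward on the sphere of radius $R$. It is the gradient of a convex function, so it vanishes at an interior minimizer of that function. Hence, for large $C_1$,
$$
P\{Z\notin\bar g(B_R)\}\le1/N. \tag{B.8}
$$

**Proposition 7.** *Uniformly over convex Borel sets $A$,*
$$
|P(\widehat u\in A)-P(U\in A)|\le C\varepsilon.
$$
*The constant does not depend on $\Lambda$ or $s$.*

*Proof.* Define the random signed measure
$$
\mu(A)=\int_{A\cap B_R}\kappa_\varepsilon(\xi(u))\det J(u)\,du.
$$
Lemma 6(b), the change of variables $y=\bar g(u)$ and (B.8) give
$$
E\mu(A)=P(U\in A)+O(\varepsilon).
$$
It suffices to show that $E|I(\widehat u\in A)-\mu(A)|\le C\varepsilon$.

*Step 1: an exceptional event.* Let $\mathcal G$ be the event that $\widehat u\in B_R$ and that $u^T\xi(u)>R$ for all $\|u\|=R$. At a fixed point of this sphere, $u^T\xi(u)/R$ has mean at least $cR$. By Hoeffding's inequality, it falls below $cR/2$ with probability at most $e^{-c'R^2}$. It is also $CN$-Lipschitz in $u$, and $R\le\sqrt N$. A union bound over a net with at most $N^C$ points, together with (B.2), gives $P(\mathcal G^c)\le2N^{-2d-2}$ for large $C_1$.

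Since $\kappa_\varepsilon\le C\varepsilon^{-d}$ and $ET^{2d}\le C$,
$$
E\{(1+|\mu(A)|)I(\mathcal G^c)\}\le CR^d\varepsilon^{-d}P(\mathcal G^c)^{1/2}\le C/N.
$$

*Step 2: the total mass.* On $\mathcal G$, apply (F2) to $\kappa_\varepsilon$ restricted to $B_1$. This gives
$$
|1-\mu(B_R)|\le\int_{\|y\|>1}\kappa_\varepsilon(y)\,dy+\int_{B_R}\kappa_\varepsilon(\xi)\,|\det J|\,I(\|\xi\|>1)\,du.
$$
By Lemma 6(c), the right side has expectation at most $C\varepsilon^2$.

*Step 3: the location of the mass.* Write
$$
I(\widehat u\in A)-\mu(A)=I(\widehat u\in A)\{1-\mu(B_R)\}+\int_{B_R}\{I(\widehat u\in A)-I(u\in A)\}\,\mu(du).
$$
Step 2 controls the first term on $\mathcal G$.

If the integrand in the second term is nonzero, then $\|\widehat u-u\|\ge\operatorname{dist}(u,\partial A)$. Moreover $M(\widehat u)\le M(u)$. On $\mathcal G$, the event $\mathcal D(u,\operatorname{dist}(u,\partial A))$ therefore occurs. By Lemma 6(c), the expected absolute value of the integral on $\mathcal G$ is at most
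$$
C\int W(u)\min\Big\{1,\frac{\varepsilon^2}{\operatorname{dist}(u,\partial A)^2}\Big\}\,du.
$$
By (F3), the integral of $W$ over $\{\operatorname{dist}(u,\partial A)\le r\}$ is at most $Cr$. Summing over $r=\varepsilon,2\varepsilon,4\varepsilon,\dots$ bounds the last display by $C\varepsilon$.

Condition (C4) entered only in (B.3), which has not been used. ∎

**Proof of Theorem 4.2.** When $Z\in\bar g(B_R)$, (B.3) and (B.4) give
$$
\|U-H^{-1}Z\|\le\eta(1+\|Z\|^2),\qquad\eta=C(\varepsilon+\Lambda\varepsilon^s).
$$
Since $H^{-1}Z\sim N(0,\Sigma)$,
$$
|P(U\in A)-\Phi_\Sigma(A)|\le N^{-1}+P\{\operatorname{dist}(H^{-1}Z,\partial A)\le\eta(1+\|Z\|^2)\}.
$$
Apply (F3) on the shells $l-1\le\|H^{-1}Z\|<l$. The last probability is then at most $C\eta\sum_{l\ge1}l^{d+1}e^{-c(l-1)^2}\le C\eta$.

Proposition 7 now gives the bound (4.1) for $\widehat u$. Passing to $\widehat\vartheta$ costs at most $P(\mathcal E^c)$, whatever the selection rule. For the rule of Section 3, Theorem 4.1 bounds this by $1/N\le\varepsilon$. ∎

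**Proof of Theorem 4.3.** Let all individuals share one fixed parameter that has $K$ kinks, has distinct slopes and satisfies (C5). Then $S=NI_d$ and $\varepsilon=N^{-1/2}$. Let $x$ be uniform on $[0,1]$, and let $z=\pm1$ with equal probabilities, independently of $x$.

Put $f_0=\min(\tau,1-\tau)/2$. For $\lambda>0$, set
$$
f(e\mid w)=f_0+z\operatorname{sgn}(e)\min(\lambda|e|^s,f_0/2),\qquad|e|\le1.
$$
Place the remaining mass outside $[-1,1]$ so that (2.1) holds. Condition (C4) holds with $\Lambda=\lambda$. The constants in the other conditions, and hence all constants below, do not depend on $\lambda$.

For fixed $\lambda$ and large $N$, every $b=b_\nu(u)$ with $u\in B_R$ satisfies
$$
F_i(b\mid w)-\tau=f_0b+z\lambda|b|^{1+s}/(1+s).
$$
The $\gamma$-coordinate of the gradient of $Q$ is $z$, and $E(zb)=\varepsilon u_\gamma$. Therefore
$$
g_\gamma(u)=f_0u_\gamma+\frac{\lambda\,E|b|^{1+s}}{(1+s)\varepsilon}\ge f_0u_\gamma+c\lambda\varepsilon^s\|u\|^{1+s}.
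$$
The inequality uses $|b|\le C\varepsilon\|u\|$ and, from Lemma 1, $Eb^2\ge c\varepsilon^2\|u\|^2$.

Suppose $Z\in\bar g(B_R)$. By (B.4), $\|Z\|\ge1$ implies $\|U\|\ge c$. Hence $U_\gamma\le0$ whenever
$$
Z_\gamma\le c\lambda\varepsilon^sI(\|Z\|\ge1)-C\varepsilon.
$$
The vector $Z$ is a non-degenerate Gaussian in dimension $d\ge2$. Once $\lambda\varepsilon^s\le1$, this event has probability at least $1/2+c\lambda\varepsilon^s-C\varepsilon$.

By (B.8), Proposition 7 and Theorem 4.1,
$$
P(\widehat\gamma_i\le\gamma_i)\ge\tfrac12+c\lambda\varepsilon^s-C\varepsilon.
$$
Choosing $\lambda=(C+1)/c$ completes the proof. ∎

**Proof of Corollary 4.4.** The $L$ estimates are independent and identically distributed. Let $\pi_+$ and $\pi_-$ be the probabilities that a given one lies strictly above and strictly below $\theta_{i,k}$. The smallest group sample size in a subpanel is at least $S_{\min}/(2L)$. Theorems 4.1 and 4.2 therefore give
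$$
a:=\max(\pi_+,\pi_-,\tfrac12)-\tfrac12\le C_L(1+\Lambda)S_{\min}^{-1/2}.
$$
Since $\pi_++\pi_-\le1$, the probability of missing $\theta_{i,k}$ is
$$
\pi_+^L+\pi_-^L\le(\tfrac12+a)^L+(\tfrac12-a)^L\le2^{1-L}+C_La^2.\qquad∎
$$
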